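# How Much Does Connectivity Matter for Convergence? Sharp Entropy Bounds for Infinitely Wide ReLU DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

A network on $H$ nodes whose edges are zero, skip or ReLU–linear operations can be wired in $3^{H(H-1)/2}$ ways. We determine how many of these wirings gradient flow can tell apart. We work in the infinite-width kernel regime, with unit-norm inputs and a bias in the input layer only. Call two architectures $\varepsilon$-close if, on every dataset and at every time, their training residuals differ by at most $\varepsilon$ times the norm of the labels. For $1/H\le\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ an absolute constant, the shortest list containing an $\varepsilon$-close representative of every architecture has size
$$\exp\Theta\big((\log H\,\log\tfrac1\varepsilon)^{3/2}\big)$$
when all layers are trained, and $\exp\Theta(\log H\,\log^2\frac1\varepsilon)$ when only the last layer is trained. At a fixed small accuracy, training therefore depends on only $\Theta(\log^{3/2}H)$ of the $\Theta(H^2)$ bits of the wiring. This gives a data-free filter for architecture search with a guarantee on every dataset.

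## 1 Introduction

Neural architecture search ranges over enormous families of directed acyclic graphs (DAGs). Chen, Huang, Gong, Hanin and Wang [1] asked what the choice of graph does to gradient descent. They followed the Neural Network Gaussian Process (NNGP) kernel through a DAG, summarized the graph by an effective depth and an effective width, and used these two numbers to discard candidates before seeing any data.

This approach rests on the belief that a short summary of the wiring predicts convergence. The evidence in [1] consists of upper bounds on one eigenvalue, together with experiments. We ask to what extent the belief is correct.

**Q1:** How many different convergence behaviors can connectivity produce?

**Q2:** How short can a summary of the graph be if it must determine convergence on every dataset?

We answer both questions for infinitely wide ReLU networks, up to constant factors in the number of bits, in the setting of Section 3.1. Our contributions are as follows.

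- We prove matching upper and lower bounds on the metric entropy of the architecture space, jointly in $H$ and $\varepsilon$, for $1/H\le\varepsilon\le\varepsilon_0$ (Theorem 3.2). No constant depends on the data, the sample size or the input dimension.
- We separate the NNGP kernel from the neural tangent kernel (NTK). At a fixed small accuracy there are polynomially many NNGP behaviors, but $\exp\Theta(\log^{3/2}H)$ NTK behaviors.
- We prove an integral normal form for both kernels that holds for every wiring (Theorem 3.5).
- We deduce that no bounded number of graph statistics, each recorded with $O(\log H)$ bits, determines training of all layers. We also give a data-free filter that retains only quasi-polynomially many candidates and represents every discarded one (Section 4).

## 2 Related works

### 2.1 Convergence and connectivity

Wide networks follow kernel dynamics [2, 3], for very general architectures [4]. Kernels of computational graphs go back to Daniely, Frostig and Singer [5]. The closest work to ours is [1], whose search space and questions we adopt. Later papers treat transition to linearity on DAGs [6], learning rates on DAGs [7], the effect of depth on NTK conditioning [8], and shortcut placement in linear networks [9]. They analyze a given architecture or compare a few. We are not aware of earlier bounds on the metric entropy of the whole space.

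### 2.2 Spectra of deep ReLU kernels

Chen and Xu [10] and Bietti and Bach [11] showed that depth does not change the spectral decay of the NTK of a plain ReLU network. Belfer et al. [12] treated residual networks. These are equivalences up to depth-dependent constants, so they do not compare convergence rates.

We take from [10] the idea of studying Taylor coefficients by analytic continuation. Their domain depends on the depth, whereas we need one domain for all graphs. We also use the known depth asymptotics of a chain [13] and the hypercube spectrum of a dot-product kernel [14], and rederive what we need of both.

### 2.3 Redundant search spaces and metric entropy

Wan et al. [15] found empirically that cell-based search spaces are highly redundant. Ingolfsson et al. [16] shrink such spaces by clustering. Our coding of analytic functions by local Taylor polynomials is the method of Kolmogorov and Tikhomirov [17]. Gao, Li and Wellner [18] estimated the entropy of Laplace transforms under additive error. Lemma B.1 is a counterpart for relative error.

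## 3 Counting the convergence behaviors of connectivity patterns

### 3.1 Problem setup and notation

Inputs $x$ are unit vectors of any dimension. The nodes are $z^{(0)},\dots,z^{(H-1)}\in\mathbb R^m$, with
$$z^{(0)}=\frac{Wx+b}{\sqrt2},\qquad z^{(v)}=\sum_{u<v}o_{uv}(z^{(u)}),\qquad o_{uv}(z)\in\Big\{0,\ z,\ \sqrt{\tfrac2m}\,W^{(u,v)}\sigma(z)\Big\},$$
where $\sigma$ is the ReLU. Let $\mathcal A_H$ be the set of wirings in which node $H-1$ is reachable from node $0$. The output is $\sqrt{2/(mq)}\,a^\top\sigma(z^{(H-1)})$, where $q$ is the limiting variance of a coordinate of the last node. All parameters are independent standard Gaussians, and $m\to\infty$ for each fixed graph.

This model differs from that of [1] in two ways. The ReLU precedes each linear map, including the readout, as in [7]. The mean terms omitted in [1] then vanish. There is also a linear input layer with a bias, which our proofs use.

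The NNGP kernel $K$ and the NTK $\Theta$ are functions of $t=\langle x,x'\rangle$, given by the standard recursion [2, 4, 5]. Put
$$\tau=\frac{1+t}2,\qquad f(z)=\frac{z(\pi-\arccos z)+\sqrt{1-z^2}}\pi,\qquad \Phi(K,\Theta)=\big(f(K),\ f(K)+f'(K)\Theta\big).$$
Divide both kernels of each node by its variance. Node $0$ has the pair $(\tau,\tau)$, and a parameterized edge or the readout applies $\Phi$.

After expanding the skips, each node is a combination $\sum_en_e\zeta_e$ of node $0$ and of outputs of parameterized edges. In the limit the $\zeta_e$ are independent, with variances $q_e$. The pair of the node is the average of their pairs, with weights proportional to $n_e^2q_e$. Define
$$\mathcal C_0=\{(\tau,\tau)\},\qquad \mathcal C_{j+1}=\operatorname{conv}(\mathcal C_j\cup\Phi(\mathcal C_j)),\qquad \mathcal K_L=\Phi(\mathcal C_{L-1}).$$
Every $A\in\mathcal A_H$ has $(K_A,\Theta_A)\in\mathcal K_H$. More generally, $\mathcal K_L$ contains the pair of every DAG with at most $L$ ReLUs per path, whatever its size and whatever fixed scalars multiply its edges.

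The Taylor coefficients of $f$ are nonnegative, and $f(1)=f'(1)=1$. Hence, on $\mathcal C_L$, both $K$ and $\Theta-K$ are power series in $\tau$ with nonnegative coefficients, $K(1)=1$ and $\Theta(1)\le L+1$. Throughout, $c$, $C$ and all implied constants are absolute, and $L\ge2$.

### 3.2 Preliminary: comparing training trajectories

For a kernel $g$ and a dataset $X=(x_1,\dots,x_N)$, let $g[X]=(g(\langle x_i,x_j\rangle))_{ij}$. Subtract the initial output of the network and run gradient flow on the squared loss with labels $y$. In the kernel regime the residual at time $s$ is $e^{-sg[X]}y$. Here $g=\Theta$ if all layers are trained, and $g=K$ if only the last is [2, 3]. Define
$$\Delta(g,\tilde g)=\sup_X\ \sup_{s\ge0}\ \big\|e^{-sg[X]}-e^{-s\tilde g[X]}\big\|_{\rm op},$$
where $X$ ranges over all finite datasets in all dimensions. Write $g=\sum_kc_k(g)t^k$ and set
$$\rho(g,\tilde g)=\sup_{k\ge0}\big|\log c_k(g)-\log c_k(\tilde g)\big|.$$
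All coefficients of kernels in $\mathcal K_L$ are positive (Lemma A.2).

**Lemma 3.1 (Trajectories and coefficients).** *Let $g,\tilde g$ have positive summable coefficients, and let $\rho=\rho(g,\tilde g)$. Then*
$$\tfrac15\min(\rho,1)\le\Delta(g,\tilde g)\le\sinh(\rho/2).$$
*If $\rho<\infty$, then $e^{-\rho}g[X]\preceq\tilde g[X]\preceq e^\rho g[X]$ for every $X$.*

### 3.3 The entropy of the architecture space

For $g\in\{K,\Theta\}$, let $\mathcal N_g(H,\varepsilon)$ be the least size of a list $\mathcal L\subset\mathcal A_H$ such that every $A\in\mathcal A_H$ has $\Delta(g_A,g_{A'})\le\varepsilon$ for some $A'\in\mathcal L$.

**Theorem 3.2 (Entropy of connectivity).** *There is an absolute $\varepsilon_0>0$ such that, for $1/H\le\varepsilon\le\varepsilon_0$,*
$$\log\mathcal N_\Theta(H,\varepsilon)\asymp\Big(\log H\cdot\log\frac1\varepsilon\Big)^{3/2},\qquad \log\mathcal N_K(H,\varepsilon)\asymp\log H\cdot\log^2\frac1\varepsilon.$$
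*With $\log(H/\varepsilon)$ in place of $\log H$, the upper bounds hold for all $H\ge2$ and $0<\varepsilon\le1/3$, and for every subset of $\mathcal K_H$.*

**Remark 3.3.** The lower bounds persist if each list entry may be run at any learning rate (Appendix C.4). They concern lists that reproduce every architecture. A list designed for a single objective may be shorter.

### 3.4 Which kernels can a DAG produce?

The upper bounds come from two structural results. For $r>1$, let $\Omega=\{|t|<r\}\setminus[1,r)$, and let $D^+$ be the closed upper half of the disc $|t|\le r$.

**Lemma 3.4 (One domain for all graphs).** *There is an absolute $r>1$ such that every pair in $\mathcal C_L$ extends analytically to $\Omega$, and continuously from above to $D^+$. On $D^+$ we have $\operatorname{Im}K\ge0$, $|K|+|K'|\le C$ and $|\Theta|\le CL$.*

**Theorem 3.5 (Normal form).** *Let $w(t)=(1-t)(r^2-t)/(r+t)^2$. For $(K,\Theta)\in\mathcal K_L$ and every integer $n\ge2$, we have on $\Omega$*
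$$K=\int_{[0,\infty)}\frac{d\nu_1(a)}{1+aw},\qquad \Theta^\circ:=\Theta-(1+t)K'=\int_{[0,\infty)}\frac{d\nu_n(a)}{(1+aw)^n}.$$
*Here $\nu_1$ is a probability measure. The signed measure $\nu_n$ has total variation at most $CL^5$, and its negative part has mass at most $CL^5(2/e)^n$.*

The exponents in Theorem 3.2 can be read informally from this form. The relevant degrees $k$ occupy $O(\log L)$ dyadic scales. The coefficients of $K$ behave like a mixture of geometric laws, which has $O(1)$ degrees of freedom per scale. Those of $\Theta^\circ$ behave like a mixture of negative binomial laws of order $n\asymp\log L$. Such a law has relative width $n^{-1/2}$, so there are $\sqrt{\log L}$ degrees of freedom per scale.

Two families of graphs attain these counts.

**Tapped chains.** The layers of one long chain are connected to the output with different weights. This family gives the NNGP lower bound (Appendix C.2).

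**Gated chains.** A long chain is followed by many shorter parallel branches. Every layer of a branch receives a weak copy of the input. The branch then contributes a narrow bump to the coefficients of $\Theta$, at a position set by the strength of that copy. This family gives the NTK lower bound (Appendix C.3).

## 4 Design principles: shortest descriptors and a data-free filter

An *$\varepsilon$-descriptor* for $g$ is a map $\mathcal A_H\to\{0,1\}^b$ such that architectures with equal values satisfy $\Delta(g_A,g_{A'})\le\varepsilon$.

**Corollary 4.1.** *For $1/H\le\varepsilon\le\varepsilon_0$, the shortest $\varepsilon$-descriptor has length $b\asymp(\log H\log\frac1\varepsilon)^{3/2}$ for $\Theta$, and $b\asymp\log H\log^2\frac1\varepsilon$ for $K$.*

Effective depth, the logarithm of effective width and the number of parameterized edges each take $O(\log H)$ bits at inverse-polynomial precision. Any collection of such statistics that determines training of all layers to accuracy $\varepsilon_0$ must therefore have $\Omega(\sqrt{\log H})$ members.

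**Corollary 4.2.** *Let $0<\varepsilon\le1/3$ and $g\in\{K,\Theta\}$. Given two graphs in $\mathcal A_H$, one can estimate $\rho(g_A,g_{A'})$ within $\varepsilon/4$ in time polynomial in $H/\varepsilon$. Scan any sequence of candidates, and discard a candidate if its estimated distance to a retained one is at most $3\varepsilon/4$. Then:*

1. *the number of retained candidates obeys the upper bound of Theorem 3.2;*
2. *each discarded candidate has a retained representative within $\Delta\le\varepsilon$, whose kernel eigenvalues agree with its own within $e^{\pm\varepsilon}$ on every dataset.*

## 5 Conclusion

In the setting of Section 3.1, and at a fixed small accuracy, connectivity affects training through $\Theta(\log^{3/2}H)$ bits, while $\Theta(\log H)$ bits describe the NNGP kernel. Short data-free summaries of the kind sought in [1] therefore exist, and we have found their optimal length.

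The results are asymptotic, with unoptimized constants, and do not address small cells or feature learning. Corollary 4.2 bounds the number of networks to evaluate. It does not give a fast way to enumerate a complete list.

## Appendix A. Proofs for Sections 3.2 and 3.4

### A.1 Proof of Lemma 3.1

Entrywise powers of a Gram matrix are positive semidefinite, which gives the matrix inequalities.

Put $G=g[X]$ and $\tilde G=\tilde g[X]$, restricted to their common range. The singular values of $T=\tilde G^{1/2}G^{-1/2}$ lie in $[e^{-\rho/2},e^{\rho/2}]$, so $E=T-T^{-\top}$ has norm at most $2\sinh(\rho/2)$. Duhamel's formula gives
$$e^{-sG}-e^{-s\tilde G}=\int_0^se^{-(s-u)\tilde G}\tilde G^{1/2}\,E\,G^{1/2}e^{-uG}\,du.$$
Since $\int_0^\infty\|G^{1/2}e^{-uG}y\|^2du=\|y\|^2/2$, and likewise for $\tilde G$, Cauchy–Schwarz gives the upper bound on $\Delta$.

For the lower bound take $X=\{\pm d^{-1/2}\}^d$. The parity of the first $k$ coordinates is an eigenvector of both matrices. Its eigenvalue for $g$ is $2^d\,\mathbb E[\xi_1\cdots\xi_k\,g(\sum_i\xi_i/d)]$, with independent uniform signs $\xi_i$.

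Averaging over $\xi_1,\dots,\xi_k$ gives $2^{-k}$ times a $k$-th difference of $g$ with step $2/d$. The remaining sum tends to $0$ in probability, and exceeds $1/2$ in modulus with exponentially small probability. As $d\to\infty$, the eigenvalue is therefore $2^dd^{-k}(k!\,c_k(g)+o(1))$.

Choose $s$ to be the reciprocal of the smaller of the two eigenvalues, and take the supremum over $k$. This gives $\Delta\ge e^{-1}(1-e^{-\rho})\ge\min(\rho,1)/5$. ∎

### A.2 Proof of Lemma 3.4

Extend $f$ and $f'$ continuously to the closed upper half-plane. There $f'$ is locally $\frac12$-Hölder.

**Lemma A.1 (Invariant rectangle).** *There is $\delta\in(0,1/20]$ such that $\mathcal R=[-\delta,1+\delta]+i[0,1]$ satisfies $f(\mathcal R)\subset\mathcal R$. On $\mathcal R$ we have $\operatorname{Re}f\ge\frac1{10}$, $\operatorname{Re}f'\ge\frac13$, $\operatorname{Im}f'\ge0$, and*
$$|f'(z)|\,V(z)\le V(f(z)),\qquad V(z):=20+\sqrt{\operatorname{Im}z}.\tag{1}$$

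*Proof.* Write $z=x+iy=\cos(\alpha-i\beta)$ with $\alpha\in[0,\pi]$ and $\beta\ge0$. Then
$$x=\cos\alpha\cosh\beta,\qquad y=\sin\alpha\sinh\beta,\qquad f'(z)=1-\frac\alpha\pi+\frac{i\beta}\pi.$$
So $\operatorname{Re}f$ is nondecreasing in $x$ and nonincreasing in $y$, and $\operatorname{Im}f$ is nondecreasing in both. It suffices to check the corners:

- $\operatorname{Re}f(1+\delta)=1+\delta$;
- $\operatorname{Re}f(-\delta+i)\ge(\sqrt2-\operatorname{arsinh}1)/\pi-\delta\ge1/10$;
- $\operatorname{Im}f(-\delta)=0$;
- $\operatorname{Im}f(1+\delta+i)\le1$ for small $\delta$, because $\operatorname{Im}f(1+i)=\int_0^1\operatorname{Re}f'(1+iu)\,du<1$.

On $\mathcal R$ we have $\alpha\le2\pi/3$, so $\operatorname{Re}f'\ge1/3$. Also $\beta^2\le\sinh^2\beta\le|z|^2<3$ and $\cosh\beta<2$.

It remains to prove (1). For $0\le u\le y$ we have $\alpha(x+iu)\le2\alpha(z)$. Indeed, $\cosh\beta=(|z+1|+|z-1|)/2$ increases with $y$, so $\alpha$ is nondecreasing in $y$ when $x\ge0$, while $\alpha\ge\pi/2$ when $x<0$. Integrating $f'$ vertically gives
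$$y':=\operatorname{Im}f(z)\ge\operatorname{Im}f(x)+(1-\alpha)y.$$

If $\beta^2\le\pi\alpha$, then $|f'|^2\le1-\alpha/(3\pi)$, so $|f'|\le1-\alpha/20$. Also $\sqrt{y'}\ge\sqrt y-\alpha$, and (1) follows.

If $\beta^2>\pi\alpha$, then $\alpha<1$. With $s=x-1$,
$$\beta^2\le2(\cosh\beta-1)=2s+2(1-\cos\alpha)\cosh\beta\le2s+2\alpha^2\le2s+\tfrac2\pi\beta^2.$$
Thus $0<s\le\delta$, $\beta^2\le6s$, $\alpha\le2s$, $y\le Cs^{3/2}$ and $|f'|\le1+s$. Since $\operatorname{Im}f(x)\ge cs^{3/2}$, for small $\delta$ we obtain $\sqrt{y'}-\sqrt y\ge cs^{3/4}\ge21s$. This gives (1). ∎

Set $r=1+2\delta$, so that $\tau(D^+)\subset\mathcal R$. The rectangle is convex, so by induction every $K$ maps $D^+$ continuously into $\mathcal R$. It maps the interior into the open upper half-plane, and $(-r,1)$ into $(-\delta,1)$. Hence $K$ and $\Theta$ extend to $\Omega$ by reflection.

The function $\Theta^\circ=\Theta-(1+t)K'$ vanishes on $\mathcal C_0$, and $\Phi$ sends it to $f(K)+f'(K)\Theta^\circ$. Expanding a construction of the pair gives a finite sum over paths,
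$$\Theta^\circ=\sum_p\omega_pP_p,\qquad\omega_p\ge0,\qquad P_p=f(K_{p,0})\prod_{i\ge1}f'(K_{p,i}).$$
Each product has at most $L$ factors, and the $K_{p,i}$ are intermediate NNGP kernels. For pairs in $\mathcal C_j$ we have, on $D^+$,
$$|K'|\le V(K),\qquad\sum_p\omega_p|P_p|\le j\,V(K).\tag{2}$$
Both bounds hold on $\mathcal C_0$. They pass through $\Phi$ by (1), and through averages because $V$ is concave. Since $V\le21$, the lemma follows. ∎

### A.3 Proof of Theorem 3.5

We have $w=1-(r+1)^2t/(r+t)^2$, an affine image of a Koebe function. It maps $\Omega$ conformally onto $\mathbb C\setminus(-\infty,0]$, and the upper half of $\Omega$ onto the lower half-plane.

Call $S$ *admissible* if it is analytic on $\Omega$, takes values in $[0,1]$ on $(-r,1)$, and has $\operatorname{Im}S\ge0$ on the upper half. The representation theorem for Stieltjes functions [19, Chapter 7] says that such an $S$ equals $\int(1+aw)^{-1}d\nu(a)$ for a unique positive measure $\nu$ on $[0,\infty)$ of mass $S(1-)$. The kernel $K$ is admissible, which proves the first formula.

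Feynman's parameter formula states that
$$\prod_{i=1}^n(1+a_iw)^{-1}=\mathbb E\Big(1+w\sum_ia_iU_i\Big)^{-n},\tag{3}$$
with $U$ uniform on the simplex. So for admissible $S$, the power $S^n$ is a positive mixture of the functions $(1+aw)^{-n}$, of mass at most $1$.

Let $M_p=\sup_\Omega|P_p|$. By (2) each $K_{p,i}$ is $21$-Lipschitz on $D^+$. By Lemma A.1, $\log|P_p|$ is therefore $\frac12$-Hölder with constant $CL$. Thus $M_p$ is at most $C$ times the maximum of $|P_p|$ over a fixed $L^{-2}$-net of $D^+$, which has $O(L^4)$ points. Summing (2) over this net gives
$$\sum_p\omega_pM_p\le CL^5.\tag{4}$$

On $D^+$, each factor of $P_p$ is nonzero and lies in the closed first quadrant. Define $\log P_p$ as the sum of their principal logarithms, and put $\psi=\log(2M_p)-\log P_p$. Then $\operatorname{Re}\psi>0$ on $\Omega$, $\psi$ is real on $(-r,1)$, and $\operatorname{Im}\psi\le0$ on the upper half. Consequently $(1+\psi^2/x^2)^{-1}$ is admissible for every $x>0$. By uniqueness, its representing measure depends weakly continuously on $x$.

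Put $\vartheta=n-\frac12$. The Hankel integral [20, §13.6] gives, for $\operatorname{Re}\psi>0$,
$$e^{-\psi}=\int_0^\infty\Big(1+\frac{\psi^2}{x^2}\Big)^{-n}b_n(x)\,dx,\qquad b_n(x)=\sqrt{\tfrac2\pi}\,2^{n-1}\Gamma(n)\,x^{-\vartheta}J_\vartheta(x).$$
The Bessel function $J_\vartheta$ is positive on $(0,\vartheta]$ and bounded by $1$ in modulus. By Stirling's formula,
$$\int b_n^-\le\frac{2^{n-1}\Gamma(n)\,\vartheta^{1-\vartheta}}{\vartheta-1}\le C(2/e)^n.$$
Letting $\psi\to0$ gives $\int b_n=1$, so $\int|b_n|\le C$.

Apply this formula to $P_p=2M_pe^{-\psi}$, use (3), and sum over $p$ using (4). ∎

### A.4 Lower bounds and tails of the coefficients

**Lemma A.2.** *For pairs in $\mathcal K_L$:*

1. *$c_k(\Theta)\ge c_k(K)\ge(L(k+1))^{-C}$ for all $k$.*
2. *For $\varepsilon\le1/3$ and $k_\infty=\lceil(L/\varepsilon)^C\rceil$, any two kernels of the same type satisfy*
$$\rho(g,\tilde g)\le\varepsilon+\max_{k\le k_\infty}|\log c_k(g)-\log c_k(\tilde g)|.$$

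*Proof.* Lemma 3.4 and Cauchy's formula give
$$c_k(g)=\frac1\pi\int_0^{r-1}\frac{\operatorname{Im}g(1+s+i0)}{(1+s)^{k+1}}\,ds+O(Lr^{-k}).\tag{5}$$
For small $z$ with $\operatorname{Im}z\ge0$,
$$f(1+z)=1+z+\frac{i(2z)^{3/2}}{3\pi}+O(|z|^{5/2}),\qquad f'(1+z)=1+\frac{i\sqrt{2z}}\pi+O(|z|^{3/2}).$$

Let $t=1+s+i0$ with $s\le c/L^2$. Every intermediate kernel has $K-1=O(s)$ by (2). Induction then gives, in turn,
$$K=1+\tfrac s2+O(Ls^{3/2}),\qquad f'(K)=1+\tfrac{i\sqrt s}\pi+O(Ls),\qquad\Theta=\Theta(1)+O(L^2\sqrt s).$$
So one application of $\Phi$ adds $s^{3/2}/(3\pi)+O(Ls^2)$ to $\operatorname{Im}K$, and adds $\Theta(1)\sqrt s/\pi+O(L^2s)$ to $\operatorname{Im}\Theta$. On $\mathcal K_L$ this yields
$$\operatorname{Im}K=\frac{Ds^{3/2}}{3\pi}+O(L^2s^2),\qquad\operatorname{Im}\Theta=\frac{E\sqrt s}\pi+O(L^3s),\tag{6}$$
where $D\in[1,L]$ and $E\in[1,L^2]$ do not depend on $s$. For $s>c/L^2$, (6) follows directly from Lemma 3.4.

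Insert (6) into (5). For absolute constants $\gamma_1,\gamma_2>0$,
$$c_k(K)=\gamma_1Dk^{-5/2}+O(L^2k^{-3}),\qquad c_k(\Theta)=\gamma_2Ek^{-3/2}+O(L^3k^{-2}).$$
This proves part 2.

Since $\operatorname{Im}K\ge0$, we may restrict the integral in (5) to $s\le c/(k+L^2)$. This gives $c_k(K)\ge c(k+L^2)^{-5/2}$ for $k\ge k_1:=\lceil C\log L\rceil$.

For smaller $k$, note that any series $g=\sum_jg_j\tau^j$ with $g_j\ge0$ satisfies
$$c_k(g)=\sum_jg_j\binom jk2^{-j},\qquad\binom jk2^{-j}\le2^k(3/4)^j.\tag{7}$$
Take $g=K$. For a suitable $j_1=O(\log L)$, the terms with $j>j_1$ contribute at most half of $c_{k_1}$. Hence $\sum_{k_1\le j\le j_1}g_j\ge c_{k_1}/2$, and $c_k\ge2^{-j_1-1}c_{k_1}$ for all $k\le k_1$. ∎

## Appendix B. Proof of Theorem 3.2: upper bounds

Put $\kappa=\log(1/\varepsilon)\ge1$ and $\ell=\log(L/\varepsilon)$. We assign a binary code to each kernel in $\mathcal K_L$ so that equal codes imply $\rho=O(\varepsilon)$. Rescaling $\varepsilon$, choosing one representative per code and applying Lemma 3.1 then gives the upper bounds.

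### B.1 A lemma on Laplace transforms

**Lemma B.1.** *Let $J\ge1$ be an integer and $R\ge1$. Consider the functions $Z(s)=\int_{(0,1]}q^s\,d\mu(q)$, with $\mu\ge0$, that satisfy $e^{-R}\le Z\le1$ on $[0,\infty)$. They can be coded within a factor $e^{\pm\varepsilon}$ on $[1,2^J]$ using $O(J\kappa^2+\sqrt{JR}\,\kappa^{3/2})$ bits.*

*Proof.* The function $h=-\log Z$ is concave and nondecreasing. For $0\le j<J$ put $R_j=h(2^{j-1})-h(2^{j-2})$. Then $\sum_jR_j\le R$, and $0\le h'\le4R_j2^{-j}$ on $[2^{j-1},\infty)$.

*Partition.* Cut $[2^j,2^{j+1}]$ into $n_j=2+\lceil\sqrt{R_j/\kappa}\rceil$ equal intervals $I$. Let $o(I)$ be $|I|$ times the oscillation of $h'$ on the concentric interval $3I$. Then
$$\sum_Io(I)\le12R_j/n_j\le12\kappa n_j.$$
Cut each $I$ into $n_I=1+\lfloor o(I)/\kappa\rfloor$ equal *pieces*. The total number of pieces is at most $13\sum_jn_j=O(J+\sqrt{JR/\kappa})$. Record all $n_j$ and $n_I$ in unary.

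*Endpoint values.* Record $\lfloor h\rfloor$ at the endpoints of all pieces. The first value costs $O(\log(2+R))$ bits. Within the $j$-th dyadic block:

- the increment of $h$ over the first $I$ is at most $4\kappa n_j^2$;
- the increments over $I$ and a neighboring interval differ by at most $o(I)\le\kappa n_I$;
- the increment over a piece of $I$ differs by at most $\kappa$ from $1/n_I$ times the increment over $I$.

An integer known up to an error $x$ costs $O(\log(2+x))$ bits. The remaining values therefore cost $O(\kappa)$ bits per piece on average.

*Interior values.* Consider a piece $[s_0-u,s_0+u]$, and let $h_0$ be the affine function interpolating its two recorded integers. Then $|h-h_0|\le C\kappa$ on $[s_0-3u,s_0+3u]$.

The function $F=Ze^{h_0}$ is analytic on the disc $|s-s_0|<3u$, where $|F(s)|\le F(\operatorname{Re}s)\le e^{C\kappa}$. Its $i$-th Taylor coefficient in $(s-s_0)/u$ is thus at most $e^{C\kappa}3^{-i}$ in modulus. On the piece, $F\ge e^{-C\kappa}$. So $O(\kappa)$ coefficients, with $O(\kappa)$ bits each, determine $Z$ there within $e^{\pm\varepsilon}$. Multiplying by the number of pieces gives the claim. ∎

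### B.2 Coding the kernels

Take $k_\infty$ from Lemma A.2. Choose $\eta=(\varepsilon/L)^C$ so small that $\eta\le\varepsilon c_k(K)$ for all $k\le k_\infty$ and all pairs in $\mathcal K_L$.

**Step 1: high degrees.** Let $(g,n)$ be $(K,1)$ or $(\Theta^\circ,\lceil C\ell\rceil)$, with $C$ so large that the negative part of $\nu_n$ has mass at most $\eta$. Factoring the numerator of $1+aw$ gives
$$(1+aw)^{-n}=\Big(\frac{r+t}{r+1}\Big)^{2n}\prod_{i=1}^2\Big(\frac{1-q_i}{1-q_it}\Big)^n,\tag{8}$$
where
$$q_1q_2=r^{-2},\qquad q_1+q_2=\frac{a(1+r^2)-2r}{(1+a)r^2}\in\Big[-\frac2r,\ 1+r^{-2}\Big).$$
Either $|q_1|=|q_2|=1/r$, or $q_1,q_2\in(0,1)$.

In the first case, Cauchy's estimate on $|t|=\sqrt r$ bounds the $k$-th coefficient of (8) by $C^nr^{-k/2}$. These terms together contribute at most $\eta$ to $c_k(g)$ once $k\ge k_0$, for some $k_0=O(\ell)$ with $k_0>2n$.

In the second case, (8) is a probability generating function. Discarding the negative part of $\nu_n$ therefore changes each coefficient by at most $\eta$. By (3), the product over $i$ is a positive mixture, of mass at most $1$, of functions $(1-qt)^{-2n}$ with $q\in(0,1)$.

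Let $\pi_j$ be the coefficients of $((r+t)/(r+1))^{2n}$. We conclude that
$$c_k(g)=\sum_{j=0}^{2n}\pi_j\binom{k-j+2n-1}{2n-1}Z(k-j)+O(\eta),\qquad k_0\le k\le k_\infty,\tag{9}$$
where $Z(s)=\int q^sd\mu(q)\le CL^5$ and $\mu\ge0$. Add to $\mu$ an atom at $q=1$ of mass $\eta(k_\infty+1)^{-2n}$. This preserves (9) and ensures $Z\ge e^{-Cn\ell}$.

Apply Lemma B.1 to $Z/(CL^5)$, with $J=O(\ell)$ and $R=O(n\ell)$. The code has $O(\ell\kappa^2)$ bits for $K$. It has $O((\ell\kappa)^{3/2})$ bits for $\Theta^\circ$, since $\kappa\le\ell$. All terms of the sum in (9) are nonnegative, so the code determines $c_k(g)$ up to a factor $e^{\pm\varepsilon}$ and an additive error $O(\eta)$.

**Step 2: low degrees.** Now let $g$ be $K$ or $\Theta$. Split the sum in (7) at $j_0=C\ell\ge k_0$. For $k<k_0$, Lemma A.2 gives
$$c_{k+1}\le\frac{j_0}{k+1}c_k+(L+1)2^{k_0}(3/4)^{j_0}\le\frac{2j_0}{k+1}c_k.$$
So the upward increments of $(\log c_k)_{k\le k_0}$ total at most $\log((2j_0)^{k_0}/k_0!)\le2j_0$. Every term is $O(\ell)$ in modulus, so the total variation is $O(\ell)$.

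The integers $\lfloor\varepsilon^{-1}\log c_k\rfloor$ thus form a sequence of length $O(\ell)$ whose first term and total variation are $O(\ell/\varepsilon)$. There are $e^{O(\ell\kappa)}$ such sequences, and we record which one occurs.

**Step 3: assembly.** Steps 1 and 2 and Lemma A.2 determine $K$ up to $\rho=O(\varepsilon)$, using $O(\ell\kappa^2)$ bits. For $\Theta$, include the code of $K$ and use
$$c_k(\Theta)=k\,c_k(K)+(k+1)c_{k+1}(K)+c_k(\Theta^\circ).$$
The three terms are nonnegative and $\eta\le\varepsilon c_k(\Theta)$ for $k\le k_\infty$. So $\Theta$ is determined up to $\rho=O(\varepsilon)$, using $O((\ell\kappa)^{3/2})$ bits. ∎

## Appendix C. Proof of Theorem 3.2: lower bounds

We first allow real averaging weights, and pass to unweighted graphs in C.4.

**Proposition C.1.** *There are $n_0$ and $c_0>0$ such that, for integers $n_0\le n\le c_0\log L$, the class $\mathcal K_L$ contains*

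1. *$\exp(cn^2\log L)$ pairs whose NNGP kernels are $e^{-13n}$-separated in $\rho$;*
2. *$\exp(c(n\log L)^{3/2})$ pairs whose NTKs are $e^{-13n}$-separated in $\rho$.*

*Each pair is built with at most $L$ applications of $\Phi$, where intermediate results may be reused.*

By decreasing $c_0$ we may assume throughout that $L$ is large.

### C.1 The chain

Let $(K_j,\Theta_j)=\Phi^j(\tau,\tau)$, and let $\theta_j=\arccos K_j(t)$ for $t\in[0,1)$. Since $f(\cos\theta)=\cos\theta+(\sin\theta-\theta\cos\theta)/\pi$, the angles decrease to $0$ and
$$\frac{3\pi}{\theta_{j+1}}=\frac{3\pi}{\theta_j}+1+O(\theta_j).\tag{10}$$
At $t=0$ this gives, for $j\ge1$,
$$1-K_j(0)\asymp j^{-2},\qquad K_{j+1}(0)-K_j(0)=O(j^{-3}),\qquad\Theta_j(0)\ge cj.\tag{11}$$
For the last bound, keep the terms with $i\ge j/2$ in $\Theta_j=\sum_{i\le j}K_i\prod_{i\le l<j}(1-\theta_l/\pi)$.

### C.2 Tapped chains: proof of part 1

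Let $Q=2^n$, $I=\lfloor\frac n4\log L\rfloor$, and $y_i=\frac12\log L+i/n$ for $1\le i\le I$. For $v\in\{1,\dots,Q\}^I$ put
$$S(v)=\sum_iv_ie^{y_i},\qquad K^v=f\Big(\sum_i\frac{v_ie^{y_i}}{S(v)}K_{\lfloor e^{y_i}\rfloor}\Big).$$
Define $t_k$ by $3\pi/\theta_0(t_k)=e^{y_k}$. By (10), $3\pi/\theta_j(t_k)=(e^{y_k}+j)(1+O(L^{-1/2}))$. Therefore
$$1-K^v(t_k)=\frac{9\pi^2e^{-y_k}}{2S(v)}\,(Tv)_k\,\big(1+O(L^{-1/2})\big),\tag{12}$$
where $T_{ki}=\varphi(y_k-y_i)$ and $\varphi(x)=e^x/(1+e^x)^2$.

The Fourier transform of $\varphi$ is $\pi\xi/\sinh(\pi\xi)\ge e^{-\pi|\xi|}$. Writing the quadratic form of $T$ as a Fourier integral and keeping $|\xi|\le\pi n$ gives $T\succeq e^{-10n}\,\mathrm{Id}$. Also $(Tv)_k\le Q(n+1)\le e^{2n}$.

A Hamming ball of radius $I/2$ has at most $2^IQ^{I/2}$ points. A greedy choice thus gives $(\sqrt Q/2)^I$ vectors, any two of which differ in more than $I/2$ places. The values $\log S(v)$ lie in an interval of length $n$. Hence a fraction at least $e^{-15n}$ of these vectors have $\log S(v)$ agreeing within $e^{-14n}$. This leaves $\exp(cn^2\log L)$ vectors.

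For any two of them, $\|T(v-v')\|_\infty\ge e^{-10n}/\sqrt2$. By (12), the logarithms of $1-K^v(t_k)$ and $1-K^{v'}(t_k)$ differ by at least $e^{-13n}$ for some $k$. Finally, $1-K(t)=\sum_jc_j(K)(1-t^j)$ is a nonnegative combination of coefficients, so $\rho\ge e^{-13n}$. ∎

The quantity $1-K(t)$ is the least eigenvalue on a two-point dataset, which is the statistic studied in [1]. It already separates this family.

### C.3 Gated chains: proof of part 2

**Step 1: the gate.** Put
$$M=\lfloor L/2\rfloor,\qquad M'=\lfloor\sqrt L\rfloor,\qquad a=1-K_{M'}(0)\asymp L^{-1},\qquad p=\sqrt a,\qquad\Lambda=c_1\log L,$$
with $c_1$ chosen in Step 2. For $B\in[L^{1/10},L^{1/5}]$, define the side pair
$$(s_B,\Theta_{s_B})=(1-2aB)(K_{M'},\Theta_{M'})+2aB(\tau,\tau).$$
A *gate* starts from $(K_M,\Theta_M)$ and repeats the following operation $N_0=\lceil\Lambda/p\rceil$ times: average the current pair and the side pair with weights $1-p$ and $p$, then apply $\Phi$. The averaged NNGP kernels are
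$$k_1=(1-p)K_M+ps_B,\qquad k_{j+1}=(1-p)f(k_j)+ps_B.\tag{13}$$
The output NTK of the gate is $\Theta_MG_B+E_B$, where
$$G_B=\prod_{j=1}^{N_0}(1-p)f'(k_j).$$
The remainder $E_B$ has nonnegative coefficients, and $E_B(1)\le N_0+M'+1=O(\Lambda\sqrt L)$.

**Step 2: an idealized gate concentrates.** In (13), replace $K_M$ by the constant $K_M(0)$ and $s_B$ by $1-a+az$. Denote the resulting kernels by $\bar k_j(z)$ and the resulting product by $\mathcal G(z)$.

Each $\bar k_j$ has nonnegative coefficients, with $\bar k_j(0)\ge1-a$ and $\bar k_j(1)\le1$. Hence $|1-\bar k_j|\le2a$ on the unit disc. So $\Psi=\log\mathcal G$ is analytic there, and $|\Psi|\le CN_0\sqrt a\le C\Lambda$. Fix $c_1$ so that $\mathcal G(0)\ge L^{-1/32}$.

Since $f'(1-a)\ge1-p$, we have $\bar k_{j+1}'(0)\ge(1-p)^2\bar k_j'(0)+pa$. Thus $\bar k_j'(0)\ge a/4$ for $j\ge1/p$. On $[1-a,1)$ we have $f''\ge1/(\pi\sqrt{2a})$ and $f'\le1$. Summing over $j$ gives $\Psi'(0)\ge c\Lambda$, and Cauchy's estimate gives $\Psi'(0)\le C\Lambda$.

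The polynomial $1-a+aB(t-1)$ has nonnegative coefficients. Therefore $\mathcal G(B(t-1))/\mathcal G(0)$ is the generating function of a random integer $X_B\ge0$, with mean $\mu_B=B\Psi'(0)$. For real $|\zeta|\le1/4$,
$$\log\mathbb E\,e^{\zeta X_B/B}=\Psi\big(B(e^{\zeta/B}-1)\big)-\Psi(0)=\zeta\Psi'(0)+O(\Lambda\zeta^2).$$
Chernoff's bound gives
$$\mathbb P\big(|\log(X_B/\mu_B)|\ge x\big)\le2e^{-c\Lambda\min(x,1)^2}.\tag{14}$$
The generating function also shows that, for $b\le1$,
$$X_{bB}\overset{d}{=}\operatorname{Binomial}(X_B,b).\tag{15}$$

**Step 3: the actual gate is close to the idealized one.** Let $k_*=\lfloor L^{1/4}\rfloor$ and $\|g\|=\sum_{k\le k_*}|c_k(g)|$. This seminorm is submultiplicative. Put $t_*=1-1/k_*$, so that $t_*^k\ge1/4$ for $k\le k_*$.

By (11), $K_0(t_*)\le K_{j_*}(0)$ for some $j_*=O(L^{1/8})$. Since $\Phi$ is monotone,
$$K_j(t_*)\le K_{j+j_*}(0),\qquad\Theta_j(t_*)\le\Theta_{j+j_*}(0)\le\Theta_j(0)+j_*.$$
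It follows that
$$\|K_j-K_j(0)\|=O(L^{1/8}j^{-3}),\qquad\|\Theta_j-\Theta_j(0)\|=O(L^{1/8}).$$

Set $z=B(t-1)$. The two inputs $K_M$ and $s_B$ of (13) then exceed their idealized versions coefficientwise, by $O(L^{-11/8})$ in $\|\cdot\|$. Truncate both inputs at degree $k_*$, which does not affect the coefficients of $G_B$ up to that degree. The difference between the resulting product and $\mathcal G(B(t-1))$ has nonnegative coefficients, so its seminorm is at most its value at $t=1$.

On $[0,1]$, $f$ is $1$-Lipschitz, and $f'$ is $\frac12$-Hölder and at most $1$. At $t=1$, each $k_j$ therefore changes by $O(L^{-11/8})$ and each factor by $O(L^{-11/16})$. Hence
$$\|G_B-\mathcal G(B(t-1))\|=O(\Lambda L^{-3/16}).$$
The output NTK of the gate is thus $\Theta_M(0)\,\mathcal G(B(t-1))$, up to $O(\Lambda L^{13/16})$ in $\|\cdot\|$.

**Step 4: the family.** Let $h=C_0\sqrt{n/\Lambda}$, $Q=2^n$ and $\eta=e^{-11n}$. Choose $C_0$ large enough that the right side of (14) is at most $\eta$ when $x=h\le1$. Then choose $c_0$ so small that $h\le1$, $Q\le L^{1/32}$, and every error of the form $L^{-c}(\log L)^C$ below is at most $\eta$. Set
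$$J=\Big\lfloor\frac{\log L}{80h}\Big\rfloor,\qquad B_{ji}=L^{1/10}e^{8hj-hi/n}\qquad(1\le j\le J,\ 0\le i<n).$$

Given $v\in\{1,\dots,Q\}^{Jn}$, average the outputs of the gates $B_{ji}$ with weights $v_{ji}/(QJn)$. Put the remaining weight on $(K_{M'},\Theta_{M'})$ and apply $\Phi$. Call the resulting NTK $\Theta^v$. All gates share one chain, so $\Phi$ is applied $M+JnN_0+1\le L$ times.

The last averaged NNGP kernel $\hat K$ has constant term $1-O(L^{-4/5})$, so $\|f'(\hat K)-1\|=O(L^{-2/5})$. Put $\gamma=\Theta_M(0)\mathcal G(0)/(QJn)\ge cL^{15/16}/(Jn)$. Step 3 gives
$$\sum_{k\le k_*}\Big|\gamma^{-1}c_k(\Theta^v)-\sum_{j,i}v_{ji}\,\mathbb P(X_{B_{ji}}=k)\Big|=O(L^{-1/10}).\tag{16}$$

**Step 5: recovering $v$.** Put $Y_j(k)=h^{-1}\log(k/\mu_{B_{j0}})$. For integers $0\le s<n$ define
$$\phi_{js}(k)=e^{sY_j(k)}\mathbf 1\{|Y_j(k)|\le3\},\qquad F_{js}(v)=\gamma^{-1}\sum_k\phi_{js}(k)\,c_k(\Theta^v).$$
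Each $\phi_{js}$ takes values in $[0,e^{3n}]$ and vanishes for $k>k_*$.

For $j'\ne j$, the event $\phi_{js}(X_{B_{j'i}})\ne0$ forces a deviation of at least $4|j-j'|h$ in (14). For each $i$, the probabilities of these events sum over $j'$ to $O(\eta)$.

For $j'=j$, couple the variables by (15), and put $Y=Y_j(X_{B_{j0}})$. By (14), $|Y|\le1$ with probability at least $1-\eta$, and then $X_{B_{j0}}\ge L^{1/10}$. Chebyshev's inequality for the binomial law shows that, outside a further event of probability $O(L^{-1/20})$,
$$Y_j(X_{B_{ji}})=Y-i/n+O(L^{-1/40}/h).$$
Let $m_{js}=\mathbb E[e^{sY};|Y|\le1]\in[e^{-n}/2,\,e^n]$. Combining these estimates with (16) and $nQ\le e^{2n}$ gives
$$F_{js}(v)=m_{js}\sum_{i=0}^{n-1}v_{ji}\,e^{-si/n}+O(e^{-6n}).\tag{17}$$

The nodes $x_i=e^{-i/n}$ satisfy $|x_i-x_{i'}|\ge|i-i'|/(en)$. The coefficient vector of the $i$-th Lagrange polynomial therefore has $\ell^1$-norm at most
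$$\frac{(2en)^{n-1}}{i!\,(n-1-i)!}\le(4e^2)^n\le e^{4n}.$$
If $v\ne v'$, it follows that $|\sum_i(v_{ji}-v'_{ji})x_i^s|\ge e^{-4n}$ for some $j$ and $s$. By (17), $|F_{js}(v)-F_{js}(v')|\ge e^{-5n}/4$, while both values are at most $2e^{3n}$.

Each $F_{js}$ is a nonnegative combination of coefficients, so $\rho(\Theta^v,\Theta^{v'})\ge e^{-8n}/8\ge e^{-13n}$. The family has $2^{Jn^2}$ members, and $Jn^2\asymp(n\log L)^{3/2}$. ∎

### C.4 Unweighted graphs and conclusion

**Lemma C.2.** *Let $L$ be large and $H\ge L^4$. Every pair in $\mathcal K_L$ built with at most $L$ applications of $\Phi$ is within $\rho\le1/L$, in both kernels, of the pair of some $A\in\mathcal A_H$.*

*Proof.* The $i$-th application of $\Phi$ acts on an average, with weights $p_{ij}$, of node $0$ and the earlier outputs. Suppose these have been realized as nodes $\zeta_j$ with variances $q_j\ge1$, and let $q=\max_jq_j$. For $\delta'=L^{-C}$, form the node
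$$\sum_jn_{ij}\zeta_j,\qquad n_{ij}=\Big\lceil\frac1{\delta'}\sqrt{qp_{ij}/q_j}\Big\rceil,$$
and apply a parameterized edge to it, or the readout at the last step.

Since $n_{ij}^2q_j=\delta'^{-2}q\,(p_{ij}+O(\delta'))$, the weights are correct up to $O(L\delta')$ in $\ell^1$. The largest variance grows by a factor $L^{O(1)}$ per step, so each $n_{ij}$ has $O(L\log L)$ bits.

Skip edges can copy and add nodes. Doubling and adding therefore realizes all the multiples with $O(L^3\log L)\le H$ nodes. Pad with skip edges to reach exactly $H$ nodes.

On the closed unit disc, $|K|\le1$, $|\Theta|\le L+1$, $|f'|\le1$, and $f'$ is $\frac12$-Hölder. By induction, the final kernels change uniformly by $O(L^2\delta')$ and $O(L^3\sqrt{\delta'})$ respectively. The same bounds hold for each coefficient. Lemma A.2 finishes the proof when $C$ is large. ∎

Take $L=\lfloor H^{1/4}\rfloor$ and $n=\lfloor c_2\log(1/\varepsilon)\rfloor$, with $c_2$ small. Since $\varepsilon\ge1/H$, we have $n\le c_0\log L$. For small $\varepsilon_0$ we also have $n\ge n_0$ and $e^{-13n}-2/L\ge20\varepsilon$.

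Proposition C.1 and Lemma C.2 now give subsets of $\mathcal A_H$ of the required sizes that are $20\varepsilon$-separated in $\rho$. By Lemma 3.1 they are $4\varepsilon$-separated in $\Delta$. No list entry can represent two of their members, which completes the proof of Theorem 3.2. ∎

For Remark 3.3, suppose $\Delta(g_A,\gamma g_{A'})\le\varepsilon$ for a learning rate $\gamma>0$. Then $\rho(g_A,\gamma g_{A'})\le5\varepsilon$, and evaluating at $t=1$ gives $|\log\gamma|\le\log(H+1)+1$. One list entry therefore represents only $O(\varepsilon^{-1}\log H)$ members of a $20\varepsilon$-separated family. This does not change the orders.

## Appendix D. Proofs for Section 4

*Proof of Corollary 4.1.* Choosing one architecture for each value of a descriptor gives $\mathcal N_g(H,\varepsilon)\le2^b$. Conversely, the index of a nearest entry in an $\varepsilon/2$-list is an $\varepsilon$-descriptor. Apply Theorem 3.2. ∎

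*Proof of Corollary 4.2.* By Lemma A.2, estimating $\rho$ requires only $(H/\varepsilon)^{O(1)}$ coefficients, each to additive accuracy $(\varepsilon/H)^{O(1)}$. The averaging weights are ratios of integers with $O(H)$ bits, and are computed by counting skip paths.

Evaluate the recursion at polynomially many roots of unity and take a discrete Fourier transform. The induction in Lemma C.2 shows that inverse-polynomial precision suffices. It also gives $|g(t)-g(t')|\le CH^2|t-t'|^{1/2}$ on the unit circle, which bounds the quadrature error.

Retained candidates are pairwise more than $\varepsilon/2$ apart in $\rho$, so Appendix B bounds their number. A discarded candidate is within $\rho\le\varepsilon$ of a retained one, and Lemma 3.1 gives the remaining claims. ∎
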